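\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{linkcolor=blue,urlcolor=red,citecolor=red}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem*{LemmaA}{Lemma A}
\newtheorem*{LemmaB}{Lemma B}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the bang-bang property for the heat equation
with inverse-square potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation with potential $\mu/|x|^2$,
$\mu\leq(n-2)^2/4$, on a bounded $C^2$ domain of $\mathbb{R}^n$, $n\geq3$,
containing the origin. The state is to be driven to zero in minimal time by
a pointwise bounded control acting on an open subset. Lu, Wu and Zhang
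proved that the optimal control is unique and bang-bang, by first
establishing an observability inequality from measurable sets. We give a
short proof of their theorem which does not need that inequality. We
separate the target from the reachable sets just before the optimal time
and pass to a weak limit. This uses only two qualitative facts: solutions
are observable from open cylinders, and they are real-analytic in space
away from the origin.
\end{abstract}

\section{Introduction and the main result}

Let $\Omega\subset\mathbb{R}^n$, $n\geq3$, be a bounded domain of class
$C^2$ which contains the origin, and let $\mu\leq\mu^*\triangleq(n-2)^2/4$.
This note concerns time optimal controls for the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_tu-\Delta u-\frac{\mu}{|x|^2}u=\chi_\omega f
  &\text{in }\Omega\times\mathbb{R}^+,\\
u=0&\text{on }\partial\Omega\times\mathbb{R}^+,\\
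u(\cdot,0)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\omega\subset\Omega$ is non-empty and open, and $u_0\in L^2(\Omega)$.
We work in the framework of V\'azquez and Zuazua \cite{VZ}. By Hardy's
inequality, the form
\[
q(z)\triangleq\int_\Omega\Big(|\nabla z|^2-\frac{\mu}{|x|^2}z^2\Big)\dd x
\]
is positive on $H_0^1(\Omega)$. The completion $H_\mu$ of $H_0^1(\Omega)$
under $q^{1/2}$ embeds compactly in $L^2(\Omega)$. The associated
self-adjoint operator $A=-\Delta-\mu/|x|^2$ therefore has an orthonormal
basis of eigenfunctions $e_j$, with eigenvalues
$0<\lambda_1\leq\lambda_2\leq\cdots\to\infty$. For $t>0$, the operator
$S(t)\triangleq e^{-tA}$ is self-adjoint, compact and injective, and has norm
$e^{-\lambda_1t}$. The solution of \eqref{eq} is the continuous
$L^2(\Omega)$-valued function
\begin{equation}\label{duhamel}
u(t;f)=S(t)u_0+\int_0^tS(t-\tau)\chi_\omega f(\cdot,\tau)\dd\tau .
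\end{equation}

Null controllability of \eqref{eq} was obtained by Vancostenoble and Zuazua
\cite{VaZ} for control regions encircling the origin, and by Ervedoza
\cite{E} for every non-empty open $\omega$. For the general theory of time
optimal controls we refer to \cite{F,WWXZ}.

For $M>0$, the admissible controls and the minimal time problem are
\[
\mathcal U^M\triangleq\big\{f\in L^\infty(\Omega\times\mathbb{R}^+):\
|f|\leq M\text{ a.e.}\big\},
\]
\[
(TP)^M:\quad T^*(M)\triangleq\inf\big\{T>0:\ u(T;f)=0
\text{ for some }f\in\mathcal U^M\big\}.
\]
A control $f^*\in\mathcal U^M$ is time optimal if $u(T^*(M);f^*)=0$. As
usual, two such controls are identified when they agree almost everywhere
in $\omega\times(0,T^*(M))$. We give a new proof of the following result of
Lu, Wu and Zhang \cite[Theorem 1.1]{LWZ}.

\begin{Theorem}\label{main}
For every $\mu\leq\mu^*$, $u_0\in L^2(\Omega)$ and $M>0$, there is exactly
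one time optimal control $f^*$ for $(TP)^M$, and $|f^*|=M$ almost everywhere
in $\omega\times(0,T^*(M))$.
\end{Theorem}

There are two established routes to such a statement. The first shows that
a control which is not bang-bang can be improved by acting on the set where
the constraint is inactive \cite{MS,W,AEWZ}. That set is merely measurable,
so one needs observability from measurable sets; see \cite{MWZ} for a recent
result of this kind for bounded potentials. This is the route of
\cite{LWZ}. It requires a bound $Ce^{C/T^6}$ for the constant in Ervedoza's
inequality, quantitative analyticity in space and time, propagation of
smallness in both variables, and a telescoping series at a density point.

The second route expresses the optimal control through an adjoint state;
see \cite{Sch,KW} for the heat equation with pointwise constraints. When
the target is a single point, one has to allow adjoint states which are
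defined only before the final time. This idea appears in the work of Wang,
Xu and Zhang \cite{WXZ} and in the local maximum principle of
\cite[Section 4.2]{WWXZ}. For constraint sets which are balls in a Hilbert
space, Wang and Zhang \cite{WZ} derive the bang-bang property from
observability on intervals and qualitative unique continuation. The proofs
in \cite{WXZ,WZ} go through a study of attainable subspaces and of minimal
norm problems.

We take the second route. The principle belongs to the works just cited;
our contribution is a direct argument which carries it out for \eqref{eq}.
At time $T^*(M)-\delta$, a hyperplane separates zero from the reachable set.
A single inequality, \eqref{key} below, shows that every optimal control
almost satisfies the maximum principle for the corresponding adjoint state.
Letting $\delta\to0$ gives the bang-bang property and uniqueness together.
None of the quantitative tools listed above is needed, nor is any minimal
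norm problem, and no result of \cite{LWZ} is used.

All functions are real-valued. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$,
$B_r$ for the open ball of radius $r$ about the origin, and $C$ for positive
constants whose value may change. We also set
\[
p_T(z)\triangleq\int_0^T\!\!\int_\omega|S(t)z|\dd x\dd t,
\qquad T\geq0,\quad z\in L^2(\Omega).
\]

Section \ref{sec2} records the two properties of the free equation that we
need. Section \ref{sec3} proves Theorem \ref{main}, and Section \ref{sec4}
comments on the scope of the argument. The Appendix derives Ervedoza's
inequality from the Carleman estimate for the ordinary heat equation.

\section{Observability and real-analyticity}\label{sec2}

\subsection{Observability from open cylinders}

We start from the observability inequality of Ervedoza \cite[(1.7)]{E}. We
need no information about its constant.

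\begin{Lemma}\label{L2}
For each non-empty open set $G\subset\Omega$ and each $T>0$, there is $C>0$
such that
\[
\|S(T)z\|^2\leq C\int_0^T\!\!\int_G|S(t)z|^2\dd x\dd t,
\qquad\forall z\in L^2(\Omega).
\]
\end{Lemma}

For completeness, the Appendix proves this known result under exactly our
hypotheses. Interior regularity turns it into an $L^1$ estimate.

\begin{Corollary}\label{L1}
For each $T>0$, there is $C_T>0$ such that $\|S(T)z\|\leq C_T\,p_T(z)$ for
all $z\in L^2(\Omega)$.
\end{Corollary}

\begin{proof}
Take balls $G\Subset G'\Subset\omega\setminus\{0\}$, and put
$Q=G\times(T/3,2T/3)$ and $Q'=G'\times(0,T)$. The integrable distributional
solutions of $\partial_tv-\Delta v-\mu|x|^{-2}v=0$ in $Q'$ form a closed
subspace of $L^1(Q')$. They are smooth in $Q'$, because the equation is
parabolic with smooth coefficients there. Since $Q\Subset Q'$, the closed
graph theorem gives $\|v\|_{L^2(Q)}\leq C\|v\|_{L^1(Q')}$ on this subspace.
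Taking $v(t)=S(t)z$ and applying Lemma \ref{L2} on the interval
$(T/3,2T/3)$, we obtain
\[
\|S(T)z\|\leq\|S(2T/3)z\|\leq C\|v\|_{L^2(Q)}\leq C\,p_T(z).\qedhere
\]
\end{proof}

\subsection{Real-analyticity away from the origin}

The next proof uses the familiar device of adding an elliptic variable, as
in \cite{Lin,AEWZ,LWZ}. Here no derivative has to be estimated.

\begin{Lemma}\label{zero}
If $z\in L^2(\Omega)\setminus\{0\}$ and $t>0$, then $(S(t)z)(x)\neq0$ for
almost every $x\in\Omega$.
\end{Lemma}

\begin{proof}
The series
\[
U(x,y)=\sum_{j\geq1}\langle z,e_j\rangle\,
e^{-\lambda_jt+\sqrt{\lambda_j}\,y}e_j(x)
\]
converges in $L^2(\Omega)$, locally uniformly in $y\in\mathbb{R}$. Each term,
and hence $U$, is a distributional solution of
\[
\big(\partial_y^2+\Delta+\mu|x|^{-2}\big)U=0
\quad\text{in }(\Omega\setminus\{0\})\times\mathbb{R}.
\]
Solutions of elliptic equations with real-analytic coefficients are
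real-analytic \cite[Theorem 7.5.1]{H}. As $y\mapsto U(\cdot,y)$ is continuous
in $L^2(\Omega)$, it follows that $S(t)z=U(\cdot,0)$ is real-analytic on the
connected open set $\Omega\setminus\{0\}$. It is not identically zero, since
$S(t)$ is injective. Its zero set therefore has measure zero.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec3}

If $u_0=0$, then $T^*(M)=0$ and there is nothing to prove. We assume from
now on that $u_0\neq0$, and write $T^*=T^*(M)$. Subsection \ref{sub31} proves
existence, and Subsection \ref{sub32} proves the other two assertions. Both
use the following consequence of \eqref{duhamel}: for $0\leq\delta\leq T$
and $z\in L^2(\Omega)$,
\begin{equation}\label{dual}
\langle u(T;f),z\rangle=\langle u(\delta;f),S(T-\delta)z\rangle
+\int_\delta^T\!\!\int_\omega f\,S(T-t)z\dd x\dd t .
\end{equation}

\subsection{Controllability under the constraint}\label{sub31}

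We first recall the standard duality criterion.

\begin{Lemma}\label{criterion}
Let $T\geq0$. There is $f\in\mathcal U^M$ with $u(T;f)=0$ if and only if
\begin{equation}\label{crit}
\langle u_0,S(T)z\rangle\leq M\,p_T(z),\qquad\forall z\in L^2(\Omega).
\end{equation}
\end{Lemma}

\begin{proof}
The set $\mathcal R=\{u(T;f):f\in\mathcal U^M\}$ is a continuous affine image
of a closed, bounded, convex subset of $L^2(\omega\times(0,T))$. It is thus
convex and weakly compact. By the separation theorem, $0\in\mathcal R$ if and
only if $\min_{v\in\mathcal R}\langle v,z\rangle\leq0$ for every $z$. By
\eqref{dual} with $\delta=0$, this minimum equals
$\langle u_0,S(T)z\rangle-Mp_T(z)$.
\end{proof}

\begin{Corollary}\label{existence}
We have $0<T^*<\infty$, and a time optimal control exists.
\end{Corollary}

\begin{proof}
For fixed $z$, both sides of \eqref{crit} are continuous in $T$. Hence the
set of $T\geq0$ satisfying \eqref{crit} is closed. It does not contain $0$,
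as the choice $z=u_0$ shows. It contains all large $T$, because Corollary
\ref{L1} gives, for $T\geq1$,
\[
\langle u_0,S(T)z\rangle\leq e^{-\lambda_1(T-1)}\|u_0\|\,\|S(1)z\|
\leq C_1e^{-\lambda_1(T-1)}\|u_0\|\,p_T(z).
\]
So this set has a positive least element, and Lemma \ref{criterion}
completes the proof.
\end{proof}

\subsection{Bang-bang property and uniqueness}\label{sub32}

Fix $b\in(0,T^*)$. We construct one function whose sign determines every
time optimal control on $\omega\times(0,b)$.

\medskip\noindent
\textbf{Step 1: A non-zero adjoint state.}
Take $\delta_k\in(0,b)$ with $\delta_k\to0$. By Lemma \ref{criterion},
inequality \eqref{crit} fails at $T=T^*-\delta_k$ for some $z_k$. Put
$\varphi_k(t)=S(T^*-t)z_k$. After multiplying $z_k$ by a positive number, we
have
\begin{equation}\label{sep}
M\int_{\delta_k}^{T^*}\!\!\int_\omega|\varphi_k|\dd x\dd t
<\langle u_0,\varphi_k(\delta_k)\rangle=1 .
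\end{equation}
In particular $p_{T^*-b}(z_k)\leq1/M$, so Corollary \ref{L1} yields
\begin{equation}\label{bound}
\|\varphi_k(t)\|\leq\|\varphi_k(b)\|\leq K\triangleq C_{T^*-b}/M,
\qquad0\leq t\leq b .
\end{equation}
Along a subsequence, $\varphi_k(b)$ converges weakly to some
$\zeta\in L^2(\Omega)$. Since $S(b-t)$ is compact for $t<b$,
\begin{equation}\label{conv}
\varphi_k(t)\to\varphi(t)\triangleq S(b-t)\zeta
\quad\text{strongly in }L^2(\Omega),\qquad0\leq t<b .
\end{equation}
Moreover,
\[
1=\langle S(b-\delta_k)u_0,\varphi_k(b)\rangle
\longrightarrow\langle S(b)u_0,\zeta\rangle ,
\]
so $\zeta\neq0$. By Lemma \ref{zero} and Fubini's theorem, $\varphi\neq0$
almost everywhere in $\Omega\times(0,b)$.

\medskip\noindent
\textbf{Step 2: Identification of the optimal controls.}
Let $f^*$ be any time optimal control and $u^*$ its state. Since
$u^*(T^*)=0$, identity \eqref{dual} gives
\[
\int_{\delta_k}^{T^*}\!\!\int_\omega f^*\varphi_k\dd x\dd t
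=-\langle u^*(\delta_k),\varphi_k(\delta_k)\rangle .
\]
Adding this to \eqref{sep} and using \eqref{bound}, we find
\begin{equation}\label{key}
\begin{split}
\int_{\delta_k}^{T^*}\!\!\int_\omega
\big(M|\varphi_k|+f^*\varphi_k\big)\dd x\dd t
&<\langle u_0-u^*(\delta_k),\varphi_k(\delta_k)\rangle\\
&\leq K\|u_0-u^*(\delta_k)\|\longrightarrow0 .
\end{split}
\end{equation}
The integrand is non-negative because $|f^*|\leq M$, so we may discard the
interval $(b,T^*)$. By \eqref{bound}, \eqref{conv} and dominated convergence
in $t$,
\[
\int_0^b\!\!\int_\omega\big(M|\varphi|+f^*\varphi\big)\dd x\dd t=0 .
\]
This integrand is also non-negative, and hence vanishes almost everywhere.
As $\varphi\neq0$ almost everywhere, we conclude that
\begin{equation}\label{sign}
f^*=-M\sgn\varphi\quad\text{a.e. in }\omega\times(0,b).
\end{equation}
Thus $|f^*|=M$ almost everywhere in $\omega\times(0,b)$. Since $\varphi$ was
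constructed without reference to $f^*$, any two time optimal controls agree
almost everywhere in this set. Letting $b$ increase to $T^*$ along a
sequence proves Theorem \ref{main}.\qed

\section{Conclusion}\label{sec4}

Theorem \ref{main} follows by separation and weak compactness from two
qualitative facts, Corollary \ref{L1} and Lemma \ref{zero}. We close with
three comments.
\begin{itemize}
\item Observability is applied only on intervals whose length does not
depend on $k$. This is why the behaviour of its constant in small time plays
no role.
\item Some controllability input is unavoidable, since the existence part of
Theorem \ref{main} already says that every initial state can be driven to
zero.
\item The observability inequality from measurable sets in
\cite[Theorem 2.1]{LWZ} is a separate result of independent interest. Our
argument neither uses nor reproves it.
\end{itemize}

\section*{Appendix. Proof of Lemma \ref{L2}}
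\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{A.\arabic{equation}}

A reader who accepts the published Lemma \ref{L2} can omit this appendix. As
in \cite{VaZ,E}, we use a weight which is quadratic near the origin. Instead
of building a global weight, we join it to the classical one by the usual
patching with cut-off functions. Put
\[
P=\partial_t-\Delta-\frac{\mu}{|x|^2},\qquad
g(t)=\frac{s}{t(T-t)}\geq\frac{4s}{T^2},\qquad
E(v)=|x|^2|\nabla v|^2+v^2 .
\]
Here $s$ is a large parameter, and the constants $C$ do not depend on it.

Away from the origin we quote the Fursikov--Imanuvilov estimate for the
ordinary heat operator, with its second parameter fixed; see
\cite[Chapter 1]{FI} or \cite[Section 1]{FCG}.

\begin{LemmaA}
Let $O$ be a bounded $C^2$ domain and let $G\subset O$ be non-empty and open.
There is a positive function $\alpha\in C^2(\overline O)$, equal to a
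constant $a_0$ on $\partial O$ and smaller than $a_0$ in $O$, such that for
all large $s$ and all $v\in C^1([0,T];H^2(O)\cap H_0^1(O))$,
\begin{multline*}
\int_0^T\!\!\int_Oe^{-2g\alpha}\big(g|\nabla v|^2+g^3v^2\big)\dd x\dd t\\
\leq C\int_0^T\!\!\int_Oe^{-2g\alpha}|\partial_tv-\Delta v|^2\dd x\dd t
+C\int_0^T\!\!\int_Ge^{-2g\alpha}g^3v^2\dd x\dd t .
\end{multline*}
\end{LemmaA}

Near the origin we need two facts about the form $q$. First, for
$z\in C_c^\infty(\Omega)$, put $Y=\nabla z+\frac{n-2}{2}|x|^{-2}xz$.
Integration by parts gives
\[
q(z)=\|Y\|^2+(\mu^*-\mu)\big\||x|^{-1}z\big\|^2,
\qquad\langle Y,xz\rangle=-\|z\|^2 .
\]
By density, multiplication by a function in $C^\infty(\mathbb{R}^n)$ is
bounded on $H_\mu$, and
\begin{equation}\label{hardy}
\|z\|^2\leq q(z)^{1/2}\|xz\|,\qquad
\int_\Omega E(z)\dd x\leq Cq(z),\qquad\forall z\in H_\mu .
\end{equation}
Consequently, multiplication by a smooth radial function preserves $D(A)$,
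since the gradient of such a function is $O(|x|)$.

Second, let $\overline B_R\subset\Omega$ and $\Lambda=x\cdot\nabla+n/2$. If
$z\in D(A)$ has compact support in $B_R$, then
\begin{equation}\label{virial}
\langle Az,\Lambda z\rangle=q(z).
\end{equation}
Indeed, for small $|\tau|$ the dilation $z_\tau(x)=e^{n\tau/2}z(e^\tau x)$
belongs to $D(A)$, with $Az_\tau=e^{2\tau}(Az)_\tau$ and
$q(z_\tau)=e^{2\tau}q(z)$. Hence
$(e^{2\tau}-1)q(z)=\langle Az_\tau+Az,z_\tau-z\rangle$. Since
$\Lambda z\in L^2(\Omega)$ by \eqref{hardy}, we may divide by $2\tau$ and let
$\tau\to0$.

\begin{LemmaB}
Let $\overline B_R\subset\Omega$, and let $\beta=a-c|x|^2$, with $c>0$, be
positive on $\overline B_R$. For all large $s$ and all
$v\in C^1([0,T];D(A))$ vanishing outside a fixed compact subset of $B_R$,
\[
\int_0^T\!\!\int_{B_R}e^{-2g\beta}gE(v)\dd x\dd t
\leq C\int_0^T\!\!\int_{B_R}e^{-2g\beta}|Pv|^2\dd x\dd t .
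\]
\end{LemmaB}

\begin{proof}
The function $w=e^{-g\beta}v$ vanishes to infinite order at $t=0$ and $t=T$,
and
\[
e^{-g\beta}Pv=Lw+(\partial_tw+4cg\Lambda w),\qquad
L\triangleq A+g'\beta-4c^2g^2|x|^2 .
\]
By \eqref{virial} and integration by parts,
\begin{multline*}
2\int_0^T\langle Lw,\partial_tw+4cg\Lambda w\rangle\dd t\\
=\int_0^T\Big(8cg\,q(w)+(32c^3g^3+16c^2gg')\|xw\|^2
-g''\langle\beta w,w\rangle\Big)\dd t .
\end{multline*}
Set $N=g\,q(w)+g^3\|xw\|^2$. Since $|g'|\leq Tg^2/s$, we get for large $s$
\begin{equation}\label{pre}
\int_0^T\big(\|Lw\|^2+N\big)\dd t
\leq C\int_0^T\big(\|e^{-g\beta}Pv\|^2+|g''|\,\|w\|^2\big)\dd t .
\end{equation}
By \eqref{hardy}, $g^2\|w\|^2\leq N$. Multiplying the identity
\[
g'\langle\beta w,w\rangle=\langle Lw,w\rangle-q(w)+4c^2g^2\|xw\|^2
\]
by $g$, we then obtain $g|g'|\,\|w\|^2\leq C(\|Lw\|^2+N)$. As
$|g''|\leq\frac2s(g^2+Tg|g'|)$, the last term in \eqref{pre} is absorbed by
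the left-hand side for large $s$. Finally, $e^{-g\beta}\nabla v=\nabla w-2cgxw$,
so \eqref{hardy} gives $\int_{B_R}e^{-2g\beta}gE(v)\dd x\leq CN$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{L2}}]
By density, we may assume that $z$ is a finite combination of the $e_j$. Let
$v(t)=S(t)z$. Shrinking $G$ if necessary, choose $r>0$ with
$\overline B_{3r}\subset\Omega\setminus\overline G$. Let $\alpha$ be given by
Lemma A for $O=\Omega\setminus\overline B_r$.

The maximum $m$ of $\alpha$ on the shell
$\Sigma_2=\{2r\leq|x|\leq3r\}$ is smaller than $a_0$. Choose $a\in(m,a_0)$,
and then $c>0$ so small that $\beta=a-c|x|^2>m$ on $\overline B_{3r}$. Since
$\alpha=a_0$ on $\partial B_r$, there is $r'\in(r,2r)$ such that $\alpha>a$
on the shell $\Sigma_1=\{r\leq|x|\leq r'\}$. Thus
\begin{equation}\label{order}
\alpha>\beta\ \text{ on }\Sigma_1,\qquad\beta>\alpha\ \text{ on }\Sigma_2 .
\end{equation}
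Take smooth radial functions $\xi$ and $\eta$ such that $\xi=0$ near
$\overline B_r$, $\xi=1$ outside $B_{r'}$, $\eta=1$ on $B_{2r}$, and $\eta$
has compact support in $B_{3r}$. Set
\[
J=\int_0^T\!\!\int_Oe^{-2g\alpha}E(\xi v)\dd x\dd t
+\int_0^T\!\!\int_{B_{3r}}e^{-2g\beta}E(\eta v)\dd x\dd t .
\]
By elliptic regularity, $\xi e_j\in H^2(O)\cap H_0^1(O)$, so Lemma A applies
to $\xi v$. The potential is bounded on $O$, so for large $s$ we may replace
$\partial_t-\Delta$ there by $P$. Adding Lemma B for $\eta v$, and noting
that $g^3e^{-2g\alpha}\leq C$, we obtain
\begin{multline*}
sJ\leq C\int_0^T\!\!\int_Oe^{-2g\alpha}|P(\xi v)|^2\dd x\dd t
+C\int_0^T\!\!\int_{B_{3r}}e^{-2g\beta}|P(\eta v)|^2\dd x\dd t\\
+C\int_0^T\!\!\int_Gv^2\dd x\dd t .
\end{multline*}
Since $Pv=0$, the function $P(\xi v)$ is supported in $\Sigma_1$, where
$\eta=1$ and $|P(\xi v)|^2\leq CE(\eta v)$. Likewise $P(\eta v)$ is supported
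in $\Sigma_2$, where $\xi=1$ and $|P(\eta v)|^2\leq CE(\xi v)$. By
\eqref{order}, the first two terms on the right are at most $CJ$. Fixing $s$
large, we conclude that $J\leq C\int_0^T\!\int_Gv^2\dd x\dd t$.

At each point of $\Omega$, one of $\xi$ and $\eta$ equals $1$. For the chosen
$s$, both weights are bounded below by some $\kappa>0$ when
$T/3\leq t\leq2T/3$. Since $\|v(t)\|$ is non-increasing,
\[
\|v(T)\|^2\leq\frac3T\int_{T/3}^{2T/3}\|v(t)\|^2\dd t\leq\frac{3J}{\kappa T},
\]
and the lemma follows.
\end{proof}

\end{document}
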